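# Proving the data compression risk bound from an extremal sample

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the risk bound of Laviolette, Marchand, Shah and Shanian for classifiers described by a *compression set* and a *message string*. The original proof reduces this bound to the binomial test set bound, which it does not prove. We give a complete proof in two short paragraphs, with no lemma. Among the samples on which a classifier violates its bound, we pick one on which it makes the most errors. This sample alone shows that violations are rare. The theorem is obtained at full strength, with the exact binomial tail inversion and with message priors that depend on the compression set. The gain is modest: the extremal choice is classical, and the final summation is that of the original proof.

**Keywords** Sample compression · Risk bounds · Binomial tail inversion · Occam's razor

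## 1 Introduction

Sample compression (Littlestone and Warmuth 1986; Floyd and Warmuth 1995) certifies a classifier by rebuilding it from a few training examples and testing it on the others. Laviolette et al. (2010, Theorem 1), following Laviolette et al. (2005), gave a general bound of this kind in which the reconstruction may also read a message. It contains the Occam's razor bound (Blumer et al. 1987) and the pure compression bound, both in the binomial form of Langford (2005).

The simplest proof known to us is the original one. It combines a union bound with the *test set bound* for a single classifier (Langford 2005), which is the confidence limit of Clopper and Pearson (1934). The abstract Occam's razor of Blanchard and Fleuret (2007) likewise takes a bound for a single classifier as given. Bazinet et al. (2025) use exponential moments instead. Their method covers real-valued losses, but does not give the exact binomial inversion in general. We therefore ask: *how much is needed to prove the exact bound from the definitions alone?*

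The answer is one extremal choice followed by a summation. Neither ingredient is ours. Fixing the compression set and summing over descriptions goes back to Littlestone and Warmuth (1986), and we use the weights of Laviolette et al. (2005, 2010). Taking the extreme point of a rejection region is a standard way to validate discrete p-values and the ordered confidence limits of Buehler (1957). Learned-Miller and Bissias (2025), who study such limits, also argue on the set of samples where a bound fails. What we do is apply this device directly to the violations of the compression bound, so that the intermediate results are no longer needed.

### 1.1 Organization

Section 2 states and proves the bound and its explicit form. Section 3 compares the proof with the earlier one and examines the steps that remain. Section 4 concludes.

## 2 The data compression risk bound

An example is a pair $\mathbf z=(\mathbf x,y)\in\mathcal X\times\{0,1\}$. The training set $S=(\mathbf z_1,\dots,\mathbf z_m)$ consists of $m$ independent draws from an arbitrary distribution $D$. The risk of a classifier $f$ is

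$$R(f)\overset{\text{def}}{=}\Pr_{(\mathbf x,y)\sim D}\big(f(\mathbf x)\ne y\big).$$

Let $\mathcal I$ be the set of the $2^m$ increasing vectors of indices from $\{1,\dots,m\}$. Each $\mathbf i\in\mathcal I$ splits $S$ into the *compression set* $\mathbf z_{\mathbf i}$ and the remaining examples $\mathbf z_{\bar{\mathbf i}}$. Each compression set has a set $\mathcal M(\mathbf z_{\mathbf i})$ of *messages*. A *reconstruction function* $\mathcal R$ turns $\mathbf z_{\mathbf i}$ and $\sigma\in\mathcal M(\mathbf z_{\mathbf i})$ into a classifier $\mathcal R(\sigma,\mathbf z_{\mathbf i})$.

We write $K(\mathbf i,\sigma)$ for the number of errors of this classifier on $\mathbf z_{\bar{\mathbf i}}$. In the notation of Laviolette et al. (2010), this number is $(m-|\mathbf i|)R_{\mathbf z_{\bar{\mathbf i}}}(\mathcal R(\sigma,\mathbf z_{\mathbf i}))$.

The *priors* are nonnegative weights, specified before $S$ is drawn, such that

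$$\sum_{\mathbf i\in\mathcal I}P_{\mathcal I}(\mathbf i)\le1\qquad\text{and}\qquad\sum_{\sigma\in\mathcal M(\mathbf z_{\mathbf i})}P_{\mathcal M(\mathbf z_{\mathbf i})}(\sigma)\le1\quad\forall\,\mathbf z_{\mathbf i}.\tag{1}$$

A fixed classifier of risk $r$ errs at most $k$ times on $n$ independent examples with probability

$$\mathrm{Bin}(k,n,r)\overset{\text{def}}{=}\sum_{j=0}^k\binom nj r^j(1-r)^{n-j}.$$

For $\alpha\in[0,1]$, the *binomial tail inversion* is

$$\overline{\mathrm{Bin}}(k,n,\alpha)\overset{\text{def}}{=}\sup\{r\in[0,1]:\mathrm{Bin}(k,n,r)\ge\alpha\}.\tag{2}$$

We keep the measurability convention implicit in the original proof: classifiers are measurable and, for each $\mathbf i$, so is the event that some message violates the bound under discussion.

**Theorem 1** (Laviolette et al. 2010) *Let $\mathcal R$ be any reconstruction function, let the priors satisfy* (1)*, and let $\delta\in(0,1]$. With probability at least $1-\delta$ over $S\sim D^m$, every $\mathbf i\in\mathcal I$ and every $\sigma\in\mathcal M(\mathbf z_{\mathbf i})$ satisfy*

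$$R(\mathcal R(\sigma,\mathbf z_{\mathbf i}))\le\overline{\mathrm{Bin}}\big(K(\mathbf i,\sigma),\,m-|\mathbf i|,\,P_{\mathcal I}(\mathbf i)P_{\mathcal M(\mathbf z_{\mathbf i})}(\sigma)\delta\big).\tag{3}$$

*Proof* Fix $\mathbf i$ and $\mathbf z_{\mathbf i}$, and put $n=m-|\mathbf i|$. For a message $\sigma$, write $f=\mathcal R(\sigma,\mathbf z_{\mathbf i})$ and $\alpha_\sigma=P_{\mathcal I}(\mathbf i)P_{\mathcal M(\mathbf z_{\mathbf i})}(\sigma)\delta$. Let $B_\sigma$ be the set of values of $\mathbf z_{\bar{\mathbf i}}$ for which (3) fails. If $B_\sigma$ is not empty, *take a member on which $f$ makes the most errors*, say $k$. Then

$$D^n(B_\sigma)\;\le\;\mathrm{Bin}(k,n,R(f))\;<\;\alpha_\sigma.\tag{4}$$

The first inequality holds because $f$ makes at most $k$ errors on every member of $B_\sigma$. The second holds because (3) fails on the chosen member: $R(f)$ exceeds the supremum in (2), so it lies outside that set.

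By (4), $B_\sigma$ can be nonempty only for the countably many $\sigma$ with $\alpha_\sigma>0$, and $D^n(\bigcup_\sigma B_\sigma)\le\sum_\sigma\alpha_\sigma\le P_{\mathcal I}(\mathbf i)\delta$. Since $D^m=D^{|\mathbf i|}\times D^n$, integrating over $\mathbf z_{\mathbf i}$ shows that some message violates (3) at $\mathbf i$ with probability at most $P_{\mathcal I}(\mathbf i)\delta$. By (1), the sum of these probabilities over $\mathbf i$ is at most $\delta$. □

The bounds for the set covering machine in Laviolette et al. (2010, Corollaries 2 and 3) are instances of Theorem 1 for particular priors. Those authors also derive an explicit form from a lemma that estimates $\overline{\mathrm{Bin}}$. The extremal choice gives this form without any inversion, using only the counting step of their lemma.

**Corollary 1** (Laviolette et al. 2010) *In the setting of Theorem 1, abbreviate $n=m-|\mathbf i|$, $k=K(\mathbf i,\sigma)$ and $\alpha_\sigma=P_{\mathcal I}(\mathbf i)P_{\mathcal M(\mathbf z_{\mathbf i})}(\sigma)\delta$. With probability at least $1-\delta$, every pair $(\mathbf i,\sigma)$ with $k<n$ and $\alpha_\sigma>0$ satisfies*

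$$R(\mathcal R(\sigma,\mathbf z_{\mathbf i}))\le1-e^{-L}\le L,\qquad\text{where } L=\frac1{n-k}\left[\ln\binom nk+\ln\frac1{\alpha_\sigma}\right].$$

*Proof* The inequality $1-e^{-L}\le L$ always holds. Repeat the proof of Theorem 1, letting $B_\sigma$ be the set on which $k<n$, $\alpha_\sigma>0$ and $R(f)>1-e^{-L}$. If $k$ is the largest number of errors on this set, then

$$D^n(B_\sigma)\le\binom nk(1-R(f))^{n-k}<\alpha_\sigma.$$

The first inequality holds because, on every member of $B_\sigma$, the classifier is correct on some $n-k$ of the $n$ examples. The second is a rearrangement of $R(f)>1-e^{-L}$. The summation is unchanged. □

## 3 Analysis and discussion

### 3.1 Comparison with the earlier proof

Written out in full, the earlier proof has three layers.

1. A random variable $K$ with distribution function $F$ satisfies $\Pr(F(K)<\alpha)\le\alpha$.
2. Applying this fact to the number of errors and inverting the tail gives the test set bound.
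3. The test set bound is applied conditionally on each compression set, and the results are summed.

Laviolette et al. (2010) write out the third layer. They state the outcome of the first two as their equation (4), saying that it follows from the definition. Li (2026, Theorem 1) carries out those two layers for general ordered confidence limits.

Our line (4) replaces the first two layers. The usual proof of the first layer also selects an extreme value. The saving comes from making that selection in the violation set itself, so the random variable $F(K)$ is never introduced and its distribution is never studied. We use no monotonicity or continuity in $r$, and we do not need the supremum in (2) to be attained.

The strict inequality in (4) also handles the degenerate cases. It forces $B_\sigma=\emptyset$ when $\alpha_\sigma=0$, so message sets may be uncountable. Blanchard and Fleuret (2007) make the same reduction to a countable union by assuming that bad events of level zero are empty. Line (4) also forces $B_\sigma=\emptyset$ when $n=0$, because $\mathrm{Bin}(0,0,r)=1$.

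We have not simplified the third layer. A reader who takes the test set bound for granted will thus find the same argument as before. Our claim concerns complete proofs, among which we know of none shorter.

### 3.2 The summations

The next result explains why the third layer remains.

**Proposition 1**

(a) *Theorem 1, with $m=1$ and an empty compression set, implies the countable union bound for every probability measure $\mu$ on $\mathcal X$.*

(b) *For every $\delta\in(0,1]$, the failure probability in Theorem 1 can be arbitrarily close to $\delta$ with a single message and two index vectors of weight $1/2$.*

*Proof* In both parts every label is $1$, and we use $\overline{\mathrm{Bin}}(0,1,\alpha)=1-\alpha$.

(a) Let $A_1,A_2,\dots\subseteq\mathcal X$ be measurable, and put $s=\sum_\sigma\mu(A_\sigma)$. We may assume $s<1$. Draw inputs from $\mu$, take $\delta\in(s,1]$ and $P_{\mathcal I}(\emptyset)=1$, and let $\mathcal R(\sigma,\emptyset)$ be the indicator of $A_\sigma$. Give message $\sigma$ the weight $\alpha_\sigma/\delta$, where $\alpha_\sigma=\mu(A_\sigma)+(\delta-s)2^{-\sigma}$. These weights sum to $1$.

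If $\mathbf x_1\in A_\sigma$, the classifier of $\sigma$ makes no error, while its risk is $1-\mu(A_\sigma)>1-\alpha_\sigma$. Hence (3) fails throughout $\bigcup_\sigma A_\sigma$, and Theorem 1 gives $\mu(\bigcup_\sigma A_\sigma)\le\delta$. Now let $\delta$ decrease to $s$.

(b) We adapt the familiar puzzle about random points in a semicircle. Let $m=2$, let inputs be uniform on a circle of length $1$, and give weight $1/2$ to each of the index vectors $(1)$ and $(2)$. Fix $0<a<\delta/2$. From an input $x$ and the single message, of weight $1$, reconstruct the indicator of the open arc $(x,x+a)$.

This classifier has risk $1-a>1-\delta/2$. Thus (3) fails whenever one of the two inputs lies in the arc of the other. These two events have probability $a$ each, and they are disjoint because $a<1/2$. Their total probability $2a$ approaches $\delta$ as $a$ increases to $\delta/2$. □

So every proof of Theorem 1 also proves the union bound, and the sum over compression sets cannot be improved in general. This accounts for the summations, but it is not a formal lower bound on the length of a proof.

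### 3.3 Continuous messages

Laviolette et al. (2010) also mention densities on messages, which they use in their PAC-Bayes bound. Their Theorem 1 assumes the sums in (1), as we do, and would be false with densities in place of weights.

To see this, take $m=1$, inputs uniform on $[0,1]$, all labels equal to $1$, and $P_{\mathcal I}(\emptyset)=1$. Give $\sigma\in[0,1]$ density $1$, and let $\mathcal R(\sigma,\emptyset)$ be the indicator of $\{\sigma\}$. The message $\sigma=\mathbf x_1$ then gives no training error and has risk $1>1-\delta$. The bound would fail on every sample.

## 4 Conclusion

We proved the data compression risk bound of Laviolette et al. (2010) from the definitions, with its original hypotheses and constants. The violating sample with the most errors bounds the probability of all violations by the same classifier, and the priors make these probabilities sum to at most $\delta$. The same choice gives the explicit form of the bound without estimating the binomial tail inversion.
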